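# Beyond the Minimax Equality: Tight Limits on Robust Bidding in Position Auctions

Claude

*Autonomous unpublished manuscript*

We study how much a bidder can guarantee when she knows only that her rivals' bids lie in an uncertainty set. The benchmark is the payoff she could guarantee if she saw those bids first. Nguyen, Pekeč, and Xu show that bidders with simple valuations attain this benchmark in core-selecting auctions. We determine the largest factor by which it can be missed in generalized first-price (GFP) and generalized second-price (GSP) auctions with click-through rates $\alpha_1\ge\dots\ge\alpha_m>0$. For deterministic bids, the factors are $\alpha_1/\alpha_m$ and $\alpha_1/\alpha_{m-1}$. For randomized bids, evaluated in expectation and in the worst case over click-through rates, they are $m$ and $\lceil m/2\rceil$, even for polyhedral uncertainty. Our main results concern sets that are convex in the order statistics of rivals' bids. For these sets, the worst-case factor for randomized bids falls to an explicit constant $a_m=\ln m+\ln\ln m+1+o(1)$ in GFP, and to $\ln(m/2)+o(1)$ in GSP. Each bound comes with a bidding policy and a matching family of examples.

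*Key words*: position auctions, robust optimization, minimax gap, randomized bidding, complete mixability

## 1. Introduction

Advertisers often bid for slots with only a rough picture of the competition. Nguyen, Pekeč, and Xu (hereafter NPX) model this picture as an uncertainty set of rival bids and let the bidder maximize her worst-case payoff. They derive the best deterministic bid in GFP auctions and in two-slot GSP auctions, and they give a search procedure for GSP auctions with more slots. In core-selecting auctions, they certify optimality through a minimax equality: for the valuations they consider, a bidder who moves first guarantees as much as one who observes her rivals' bids.

This raises two questions about position auctions. How much can the optimal guarantees of NPX be improved if the bidder may randomize? And how far must any policy, randomized or not, remain from the minimax benchmark? We answer both. Table 1 reports the *minimax gap*, the largest ratio of the benchmark to the best attainable guarantee. We call an uncertainty set *rank-convex* if the vectors of the $m$ highest rival bids, in sorted order, form a convex set.

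**Table 1. Minimax gaps.** The deterministic column holds for every vector of click-through rates. The randomized columns are suprema over click-through rates.

| Auction | Deterministic bid | Randomized bid, general set | Randomized bid, rank-convex set |
|---|---|---|---|
| GFP | $\alpha_1/\alpha_m$ | $m$ | $a_m=\ln m+\ln\ln m+1+o(1)$ |
| GSP | $\alpha_1/\alpha_{m-1}$ | $\lceil m/2\rceil$ | $\ln(m/2)+o(1)$ |
| Core-selecting | $1$ | $1$ | not applicable |

The deterministic column is also the largest factor by which randomization improves the robust value of NPX. That factor is unbounded over click-through rates with two slots in GFP and with three slots in GSP. In contrast, the minimax equality always holds in two-slot GSP auctions.

Our central finding is that the kind of convexity matters. NPX assume a polytope of individual rivals' bids, and for the worst-case gap this is no better than an arbitrary set. Convexity in the *sorted* bids reduces the randomized gap from linear to logarithmic in $m$. The logarithm cannot be removed, even though GSP charges a rival's bid and not the bidder's own. Rivals can place a ladder of bids above the slot she wants, and this makes second prices nearly as costly as first prices. Such a ladder uses up slots, and balancing its length against the number of ladders gives $\ln(m/2)$.

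Section 1.1 discusses earlier work, and Section 2 sets up the model. Section 3 treats general uncertainty sets. Section 4 contains the main results, on rank-convex sets. Section 5 shows that core-selecting auctions have no gap for any valuation, and Section 6 concludes. All proofs are in the Appendix.

### 1.1. Related literature

**Robust bidding and pricing.** Our model is that of NPX, who consider deterministic bids and do not quantify the gap in position auctions. Kasberger and Schlag (2024) study a bidder's worst-case loss in single-item first-price auctions. Delage et al. (2019) explain when randomization helps an ambiguity-averse decision maker. The log-uniform distributions in our policies are standard in robust pricing and first-price analysis (Bergemann and Schlag 2008, Syrgkanis and Tardos 2013). The GFP constant in Proposition 2 is the competitive ratio of Ball and Queyranne (2009), with click-through rates in place of fares, and our proof of that part adapts the usual equal-revenue argument.

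**Sums of dependent random variables.** The order $\log m$ in GFP has the same origin as the logarithmic gap between bundled and separate sales (Hart and Nisan 2017, Babaioff et al. 2020). The exact constant $a_m$ is the one that Vovk and Wang (2020) obtain for merging $p$-values by their harmonic mean. It rests on the dual bound of Embrechts and Puccetti (2006) and the coupling of Wang and Wang (2011) and Wang et al. (2013). We use these ideas, and our contribution for GFP is to show that they solve the bidding problem exactly. The GSP results need a different argument, because the bidder's payment then depends on the whole ordered list of rival bids. We know of no earlier analysis of this gap.

**Expressiveness.** Profit-target bids go back to Bernheim and Whinston (1986), and Day and Milgrom (2008) use them in core-selecting auctions. Section 5 is a direct application. Milgrom (2010) and Dütting et al. (2019) compare scalar and slot-specific bids in position auctions through equilibrium revenue and efficiency. We measure the limits of a scalar bid through a single bidder's guarantee.

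## 2. Model

There are $m\ge2$ slots with click-through rates $\alpha_1\ge\dots\ge\alpha_m>0$. The bidder has value $v>0$ per click and faces at least $m$ rivals. Their profile $b$ of non-negative bids lies in a nonempty set $U$, and $b^{(k)}$ is its $k$-th highest entry. As in NPX, ties favor the bidder.

**GFP and GSP auctions.** A bid $x\ge0$ wins the first slot $k\le m$ with $b^{(k)}\le x$. The payoff $\pi(x,b)$ is $\alpha_k(v-x)$ in GFP and $\alpha_k(v-b^{(k)})$ in GSP. It is zero if there is no such slot.

**Robust optimization formulation.** Define

$$\pi^{MAXMIN}=\sup_{x}\inf_{b\in U}\pi(x,b),\qquad \pi^{RAND}=\sup_{\mu}\inf_{b\in U}\mathbb E_{x\sim\mu}\,\pi(x,b),$$

where $\mu$ ranges over distributions of bids. In the second problem, the worst-case profile may depend on $\mu$ but not on the realized bid. In both formats, the benchmark is

$$\pi^{MINMAX}=\inf_{b\in U}\sup_x\pi(x,b)=\inf_{b\in U}\max_k\alpha_k(v-b^{(k)})^+ .$$

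We have $\pi^{MAXMIN}\le\pi^{RAND}\le\pi^{MINMAX}$. In Sections 3 and 4 we assume $\pi^{MINMAX}>0$. The *deterministic gap* is $\pi^{MINMAX}/\pi^{MAXMIN}$, and the *randomized gap* is $\pi^{MINMAX}/\pi^{RAND}$. Suprema over uncertainty sets also range over $v$ and the number of rivals.

**Rank-convexity.** The set $U$ is *rank-convex* if $\{(b^{(1)},\dots,b^{(m)}):b\in U\}$ is convex. This holds when the bidder's information consists of convex constraints on the order statistics, as in the GSP examples of NPX. It also holds when $U$ is convex and the rivals' ranking is the same throughout $U$.

REMARK 1. Suppose one profile in $U$ maximizes every order statistic, as in a box. Then a best response to that profile guarantees $\pi^{MINMAX}$. A gap therefore requires that the worst cases for different slots cannot occur together.

## 3. Robust Bidding under General Uncertainty Sets

### 3.1. Deterministic bids

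We first bound the robust value of NPX and the gain from randomizing.

PROPOSITION 1. *Fix the click-through rates. Let $\kappa=\alpha_1/\alpha_m$ in GFP and $\kappa=\alpha_1/\alpha_{m-1}$ in GSP. For every $U$, the bid $v-\pi^{MINMAX}/\alpha_1$ guarantees $\pi^{MINMAX}/\kappa$. Moreover,*

$$\sup_U\frac{\pi^{MINMAX}}{\pi^{MAXMIN}}=\sup_U\frac{\pi^{RAND}}{\pi^{MAXMIN}}=\kappa ,$$

*and both suprema are approached by rank-convex line segments with $m$ rivals.*

COROLLARY 1. *In a two-slot GSP auction, the minimax equality holds for every $U$, and $v-\pi^{MINMAX}/\alpha_1$ is an optimal bid.*

EXAMPLE 1. Consider GFP with $\alpha=(1,1/5)$, $v=10$, and $U=\{(9+\theta,\,9-9\theta):0\le\theta\le1\}$. The optimal deterministic bid is $9$, which guarantees $1/5$. Bidding $9.5$ with probability $11/15$ and $4.5$ otherwise guarantees $11/30$, as one checks separately for $\theta\le1/2$ and $\theta>1/2$. $\square$

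### 3.2. Randomized bids

Randomization bounds the gap in terms of the number of slots alone. Let

$$\Delta(\alpha)=1+\sum_{k=2}^m\Big(1-\frac{\alpha_k}{\alpha_{k-1}}\Big).$$

PROPOSITION 2.

1. *In GFP with click-through rates $\alpha$, the supremum of the randomized gap over all $U$ is $\Delta(\alpha)$. Its supremum over $\alpha$ is $m$.*
2. *In GSP, the supremum of the randomized gap over all $\alpha$ and $U$ is $\lceil m/2\rceil$.*

*Both statements remain true if $U$ must be a polytope and there are at most $m^2$ rivals.*

The factor of two between the formats has the same source as Corollary 1. In GSP, a bid aimed at slot $k$ also serves slot $k+1$, because the price falls when the bidder drops one position.

## 4. Robust Bidding under Rank-Convex Uncertainty Sets

If $U$ is rank-convex, there is a probability vector $\lambda$ such that

$$\sum_{k=1}^m\lambda_k\alpha_k\,(v-b^{(k)})\ge\pi^{MINMAX}\quad\text{for all }b\in U\tag{1}$$

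(Lemma 2). When the order statistics range over a polytope, $\lambda$ is a dual solution of the linear program for $\pi^{MINMAX}$. Inequality (1) tells the bidder how to weight the slots. It does not tell her what to bid, since the surplus may be spread evenly or concentrated in one slot.

### 4.1. GFP auction

Define

$$a_m=\inf_{s>0}\Big(1+\frac ms\Big)\ln(1+s).$$

Then $a_2=2$, $a_3\approx2.75$, $a_{10}\approx4.56$, and $a_{100}\approx7.46$.

PROPOSITION 3. *In GFP with $m$ slots, the supremum of the randomized gap over all click-through rates and rank-convex sets is exactly $a_m$. It is approached with $m$ rivals by a box cut with one linear inequality. As $m\to\infty$, we have $a_m=\ln m+\ln\ln m+1+o(1)$.*

The policy is explicit. Given $s>0$, put $\delta=m/(m+s)$ and $T_k=\delta+(1-\delta)/\lambda_k$ for each $k$ with $\lambda_k>0$. The bidder picks slot $k$ with probability proportional to $\lambda_k\ln(T_k/\delta)$, draws $u$ log-uniformly from $[\delta,T_k]$, and bids

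$$\big(v-u\,\pi^{MINMAX}/\alpha_k\big)^+ .\tag{2}$$

This guarantees at least $\pi^{MINMAX}$ divided by $(1+m/s)\ln(1+s)$.

### 4.2. GSP auction

For any bid up to $v$, the GSP payoff is at least the GFP payoff, so the gap is at most $a_m$. The next result shows how much the second-price rule saves.

PROPOSITION 4. *In GSP with $m$ slots, the supremum of the randomized gap over all click-through rates and rank-convex sets is*

$$\ln(m/2)+o(1)\qquad\text{as }m\to\infty .$$

*The lower bound holds for polytopes with $m$ rivals whose ranking is known.*

The examples divide the slots into blocks of about $N$ slots of equal quality. Within a block, the $i$-th rival bids below $v$ by an amount proportional to $i^2$. Against this ladder, second pricing improves on the first-price bound only by a factor of about $1+2/N$. There are about $m/N$ blocks, so the gap is about $a_{m/N}/(1+2/N)$. Taking $N\approx2\ln m$ gives $\ln(m/2)$. The upper bound shows that no arrangement of click-through rates and bids does asymptotically more harm.

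The extremal click-through rates are uneven, but the logarithm persists under geometric decay. For $\rho>1$, let $F(\rho)$ be the unique root above $1$ of $F=1+\ln(\rho F)$.

PROPOSITION 5. *Fix $\rho>1$ and let $\alpha_k=\rho^{1-k}$. As $m\to\infty$, the supremum of the randomized gap over rank-convex sets is $(1+o(1))\ln m$ in GFP and $(1+o(1))\ln m/F(\rho)$ in GSP.*

For instance, $F(2)\approx2.68$. The advantage of second pricing vanishes as $\rho\downarrow1$.

## 5. Robust Bidding in Core-Selecting Auctions

We now let the bidder have any valuation $v(S)\ge0$ over bundles $S\subseteq M$, with $v(\emptyset)=0$. She may submit any XOR bid. Let $W_b(S)$ be the largest reported value obtainable by allocating $S$ among her rivals. Her worst-case VCG payoff is

$$V=\inf_{b\in U}\max_{S\subseteq M}\big[v(S)-W_b(M)+W_b(M\setminus S)\big].$$

PROPOSITION 6. *For every valuation, uncertainty set, and core-selecting rule, $\pi^{MAXMIN}=\pi^{MINMAX}=V$. If $0<\epsilon<V$, bidding $(v(S)-V+\epsilon)^+$ on every bundle $S$ guarantees $V-\epsilon$ under any tie-breaking rule.*

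Thus the minimax equality in Propositions 5–7 of NPX needs none of their restrictions on valuations. The policy is the profit-target bid of Bernheim and Whinston (1986), which asks for the same profit on every bundle. A scalar bid asks for the same profit *per click* on every slot, and this is the source of the gaps above.

REMARK 2. Proposition 6 concerns only the worst case. It does not address the further gains that NPX obtain at other profiles by overbidding on the global bundle.

## 6. Concluding Remarks

The minimax equality holds in all core-selecting auctions and in two-slot GSP auctions. It fails by an unbounded factor for deterministic bids in GFP and in larger GSP auctions. Randomization limits the loss to a factor linear in the number of slots. Randomization together with convex information about ranked bids limits it to a logarithm, and no policy does better in the worst case.

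Rivals' bids are exogenous throughout, so our comparison of the formats is not an equilibrium comparison. We have not determined the rank-convex GSP gap exactly for finite $m\ge3$, nor the rank-convex gap of either format for an arbitrary fixed vector of click-through rates.

## References

Babaioff M, Immorlica N, Lucier B, Weinberg SM (2020) A simple and approximately optimal mechanism for an additive buyer. *Journal of the ACM* 67(4).

Ball MO, Queyranne M (2009) Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57(4):950–963.

Bergemann D, Schlag KH (2008) Pricing without priors. *Journal of the European Economic Association* 6(2-3):560–569.

Bernheim BD, Whinston MD (1986) Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1):1–31.

Day R, Milgrom P (2008) Core-selecting package auctions. *International Journal of Game Theory* 36(3-4):393–407.

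Delage E, Kuhn D, Wiesemann W (2019) "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science* 65(7):3282–3301.

Dütting P, Fischer F, Parkes DC (2019) Expressiveness and robustness of first-price position auctions. *Mathematics of Operations Research* 44(1):196–211.

Embrechts P, Puccetti G (2006) Bounds for functions of dependent risks. *Finance and Stochastics* 10:341–352.

Hart S, Nisan N (2017) Approximate revenue maximization with multiple items. *Journal of Economic Theory* 172:313–347.

Kasberger B, Schlag KH (2024) Robust bidding in first-price auctions: How to bid without knowing what others are doing. *Management Science* 70(7):4219–4235.

Milgrom P (2010) Simplified mechanisms with an application to sponsored-search auctions. *Games and Economic Behavior* 70(1):62–70.

Nguyen V, Pekeč S, Xu C. Beyond truthful reporting: Robust strategies for worst-case payoff maximization in large markets. Working paper, Duke University.

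Syrgkanis V, Tardos É (2013) Composable and efficient mechanisms. *Proceedings of the 45th ACM Symposium on Theory of Computing*, 211–220.

Vovk V, Wang R (2020) Combining p-values via averaging. *Biometrika* 107(4):791–808.

Wang B, Wang R (2011) The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis* 102:1344–1360.

Wang R, Peng L, Yang J (2013) Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. *Finance and Stochastics* 17:395–417.

## Appendix: Proofs

### A.1. Notation

Write $D$, $R$, and $P$ for $\pi^{MAXMIN}$, $\pi^{RAND}$, and $\pi^{MINMAX}$, and put $\ell=\ln m$. We describe bids by their *margins*:

$$t=v-x,\qquad z_k=v-b^{(k)},\qquad y_k=\alpha_kz_k .$$

Thus $z_1\le\dots\le z_m$. Margin $t$ wins the first slot $k$ with $z_k\ge t$. Its payoff $\psi(t,z)$ is $\alpha_kt$ in GFP and $y_k$ in GSP. In both formats, $\psi\ge0$ for $t\ge0$, and

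$$\psi(t,z)\ge\alpha_kt\quad\text{whenever }0\le t\le z_k.\tag{3}$$

To bound a gap from above, we rescale so that $P=1$. Then $\max_ky_k\ge1$ at every profile in $U$. If a measure $\mu$ on $(0,\infty)$ has mass $\|\mu\|$ and $\int\psi\,d\mu\ge G>0$ throughout $U$, the randomized gap is at most $\|\mu\|/G$. Margins above $v$ win nothing and can be replaced by the bid zero.

To bound a gap from below, we use that $R\le\sup_t\mathbb E\,\psi(t,z)$ for any random profile in $U$.

### A.2. Proposition 1 and Corollary 1

Let $P=1$ and $t=1/\alpha_1$. At any profile, some $k$ has $y_k\ge1$. Then $z_k\ge t$, and the bidder wins a slot $j\le k$. In GFP she earns at least $\alpha_m/\alpha_1$. In GSP she earns $y_k\ge1$ if $j=k$, and at least $\alpha_{m-1}/\alpha_1$ if $j<k$. Hence $R/D\le P/D\le\kappa$. This also proves Corollary 1.

For tightness, fix $\eta\in(0,1)$ and put $v=L=1/(\eta^2\alpha_m)$. Let $m$ rivals have margins $(1-\theta)z^0+\theta z^1$ for $\theta\in[0,1]$. Here $z^0=(1/\alpha_1,\dots,1/\alpha_1)$, and

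$$z^1=(0,\dots,0,L)\ \text{ in GFP},\qquad z^1=(0,\dots,0,1/\alpha_1,L)\ \text{ in GSP}.$$

These vectors are sorted, so the segment is rank-convex. A margin $t>1/\alpha_1$ earns nothing at $z^0$, and a margin $t\le1/\alpha_1$ earns at most $1/\kappa$ at $z^1$. So $D\le1/\kappa$.

Now use $t=(1-\eta)/\alpha_1$ with probability $1-\eta$ and $t=\eta L$ with probability $\eta$. By (3), the first margin contributes at least $(1-\eta)^2$ when $\theta\le\eta$. The second contributes at least $\eta^2\alpha_mL=1$ when $\theta>\eta$. Thus $R\ge(1-\eta)^2$, and we let $\eta\to0$. $\square$

### A.3. Proposition 2

LEMMA 1. *Let $z^1,\dots,z^J$ be nondecreasing vectors in $[0,Z]^m$ with $\max_k\alpha_kz^j_k=1$. For $v=2Z$, there is a polytope $U$ with $Jm$ rivals that contains profiles with these margins and has $P=1$.*

*Proof.* Divide the rivals into $J$ groups of size $m$. At vertex $j$, group $j$ bids $(v-z_k^j)_k$ and all others bid zero. Consider a convex combination of the vertices, and let $j$ have the largest weight. Every other weight is at most $1/2$, so rivals outside group $j$ bid at most $Z\le v-z^j_k$ for every $k$. Hence at most $k-1$ bids exceed $v-z_k^j$. The margins at this profile therefore dominate $z^j$, and $P=1$. $\square$

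*GFP.* Put $1/\alpha_0=0$ and $\alpha_{m+1}=0$. Use margin $1/\alpha_j$ with probability $(1-\alpha_j/\alpha_{j-1})/\Delta$. If $y_k\ge1$, then by (3) the expected payoff is at least

$$\frac{\alpha_k}{\Delta}\sum_{j\le k}\Big(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\Big)=\frac1\Delta .$$

Conversely, let $z^k_j=0$ for $j<k$ and $z^k_j=1/\alpha_k$ for $j\ge k$. Choose $z^k$ with probability $(1-\alpha_{k+1}/\alpha_k)/\Delta$. A margin in $(1/\alpha_{j-1},1/\alpha_j]$ earns $t\sum_{k\ge j}(\alpha_k-\alpha_{k+1})/\Delta\le1/\Delta$ in expectation. Margins outside $(0,1/\alpha_m]$ earn at most zero. Lemma 1 supplies the polytope. Finally, $\Delta\le m$, and $\Delta\to m$ for $\alpha_k=\epsilon^{k-1}$ as $\epsilon\to0$.

*GSP.* Choose an odd $j\le m$ uniformly and use margin $1/\alpha_j$. Suppose $y_k\ge1$ with $k\in\{j,j+1\}$. The bidder then wins a slot $i\le k$. She earns at least $\alpha_i/\alpha_j\ge1$ if $i\le j$, and $y_k\ge1$ otherwise. So $R\ge1/\lceil m/2\rceil$.

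Conversely, let $\alpha_k=\epsilon^{k-1}$. For odd $k$, put $z^k_j=1/\alpha_k$ for $j\ge k$. If $k\ge3$, also put $z^k_{k-1}=1/\alpha_{k-2}$ and $z_j^k=0$ for $j\le k-2$. Against $z^k$, the payoff is $1$ on $(1/\alpha_{k-2},1/\alpha_k]$ and at most $\epsilon$ elsewhere. For $k=1$, the interval is $(-\infty,1]$. These intervals are disjoint, so a uniform choice of $k$ gives $R\le1/\lceil m/2\rceil+\epsilon$. Apply Lemma 1 and let $\epsilon\to0$. $\square$

### A.4. Lemmas for rank-convex sets

LEMMA 2. *(a) If $U$ is rank-convex and $P=1$, some probability vector $\lambda$ satisfies $\sum_k\lambda_ky_k\ge1$ throughout $U$.*

*(b) Let positive weights $\lambda_k$ sum to one, with $\sum_k\lambda_ky_k\ge1$. If $0\le\theta<1$ and $T_k\ge\theta+(1-\theta)/\lambda_k$ for all $k$, then*

$$\sum_k\lambda_k\big(\min\{y_k,T_k\}-\theta\big)^+\ge1-\theta .$$

*In particular, one may take $T_k=1/\lambda_k$.*

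*Proof.* (a) The convex set of vectors $y$ misses the open convex set $\{y:y_k<1\text{ for all }k\}$. The normal of a separating hyperplane is non-negative, because the latter set is unbounded below in each coordinate. Normalize it to sum to one.

(b) If some $y_k\ge T_k$, that term alone is at least $1-\theta$. Otherwise the sum is at least $\sum_k\lambda_k(y_k-\theta)$. $\square$

The next lemma measures the benefit of second prices to a log-uniform bidder.

LEMMA 3. *Let $f_1,\dots,f_m\in[1,F]$ satisfy $f_j\le1+\ln(f_{j-1}\alpha_{j-1}/\alpha_j)$ for $j\ge2$. In GSP, if $0<L\le H\le z_k$, then*

$$\int_L^H\psi(t,z)\frac{dt}t\ \ge\ f_k\alpha_kH\Big(1-(L/H)^{1/F}\Big).$$

*Proof.* Replacing each $z_j$ by $\min\{z_j,H\}$ does not change the slot won by any $t\le H$ and does not raise its payoff. So assume $z_k=H$.

Fix $\tau\in(0,H]$. Let $i\le k$ be the slot won by $\tau$, and put $I(\tau)=\int_\tau^H\psi(t,z)\,dt/t$. Margins in $(z_{j-1},z_j]$ earn $y_j$, so

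$$I(\tau)\ge\sum_{j=i+1}^ky_j\ln(z_j/z_{j-1}).$$

For $i<j\le k$, apply $\ln u\le u-1$ to $u=f_{j-1}y_{j-1}/y_j$. This gives

$$\ln\frac{z_j}{z_{j-1}}\ge1+\ln\frac{f_{j-1}\alpha_{j-1}}{\alpha_j}-\frac{f_{j-1}y_{j-1}}{y_j}\ge f_j-\frac{f_{j-1}y_{j-1}}{y_j}.$$

The sum telescopes, and $I(\tau)\ge f_ky_k-f_iy_i\ge f_ky_k-F\psi(\tau,z)$.

The function $J=f_ky_k-I$ is absolutely continuous on $[L,H]$. It satisfies $J(\tau)\le F\psi(\tau,z)=F\tau J'(\tau)$ almost everywhere. Hence $\tau^{-1/F}J(\tau)$ is nondecreasing, and $J(L)\le(L/H)^{1/F}f_ky_k$. $\square$

For the examples we use the following theorem of Wang and Wang (2011).

> *Suppose a distribution on $[a,a']$ has a nonincreasing density and mean at least $a+(a'-a)/K$. Then there are $K$ random variables, each with this distribution, whose sum is almost surely constant.*

The next lemma is the Pareto case of the coupling in Wang et al. (2013); see also Vovk and Wang (2020). We include its derivation.

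LEMMA 4. *Let $K\ge2$ and $r=1/a_K\in[1/K,1]$. There are random variables $Y_1,\dots,Y_K$, each with density $r/u^2$ on $[r,\infty)$, such that $\sum_gY_g\ge K$ almost surely.*

*Proof.* Let $\varphi(s)=(1+K/s)\ln(1+s)$. Then $\varphi\ge1$ and $\varphi(0+)=K$, so $r\in[1/K,1]$. We use the inequality $\ln(1+s)>2s/(2+s)$ for $s>0$.

For $K=2$ it gives $a_2=2$. Take $Y_1=r/\zeta$ and $Y_2=r/(1-\zeta)$, with $\zeta$ uniform on $(0,1)$.

Now let $K\ge3$. The derivative $\varphi'$ has the sign of

$$\frac{s(K+s)}{K(1+s)}-\ln(1+s).$$

For $s\le K-2$, the fraction is at most $2s/(2+s)$, so $\varphi'<0$. Since $\varphi(\infty)=\infty$, the minimum is attained at some $s>K-2$ where the displayed expression vanishes. Put

$$c=\frac1{K+s},\qquad\delta=Kc,\qquad T=\delta(1+s).$$

Substitution gives $r/T=c$, $r/\delta=1-(K-1)c$, and $T+(K-1)\delta=K$. The density proportional to $u^{-2}$ on $[\delta,T]$ has mean

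$$\delta(1+s)\ln(1+s)/s=1=\delta+(T-\delta)/K .$$

By the quoted theorem, some vector with these marginals has sum $K$. With probability $1-Kc$, let $Y$ be this vector.

Otherwise, choose an index $j$ uniformly and draw $\zeta$ uniformly from $(0,c)$. Set $Y_j=r/\zeta$ and $Y_g=r/(1-(K-1)\zeta)$ for $g\ne j$. The sum is decreasing in $\zeta$ on $(0,1/(2K-2))$. This interval contains $c$, where the sum equals $K$, so the sum is at least $K$. Combining the cases, each $r/Y_g$ is uniform on $(0,1)$. $\square$

We now embed this vector in an auction. Fix $K\ge2$, $r=1/a_K$, $B>K$, an integer $N\ge0$, and weights $0<w_0<\dots<w_N=1$. Choose slots $N+1=p_1<\dots<p_K\le m$ with $p_{g+1}-p_g>N$. *Block* $g$ consists of the slots $p_g-N+i$ for $0\le i\le N$, which we call its *rungs*.

LEMMA 5. *Suppose $\alpha_{p_g-N+i}=\gamma_i\alpha_{p_g}$ for all $g$ and $i$. Suppose also that $\alpha_{p_{g+1}}\le\sigma\alpha_{p_g}$ for all $g<K$, where $\sigma\le w_0r/B$. Then there is a rank-convex polytope with $m$ rivals in a fixed order such that $P\ge1$ and*

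$$R\le\frac{r}{1-K/B}\Big[\sum_{i=1}^N\gamma_iw_i\ln\frac{w_i}{w_{i-1}}+2\gamma_0w_0\ln\frac Br\Big]\quad\text{in GSP},\tag{4}$$

$$R\le\frac{r+\sigma B}{1-K/B}\quad\text{in GFP, when }N=0.\tag{5}$$

*Proof.* For each $Y\in[r,B]^K$ with $\sum_gY_g\ge K$, give rung $i$ of block $g$ the margin $w_iY_g/\alpha_{p_g}$. Each slot outside the blocks copies the margin of the preceding slot, so it is never won. The bound on $\sigma$ ensures that

$$\text{margins in block }g\ \le\ B/\alpha_{p_g}\ \le\ \text{margins in block }g+1.\tag{6}$$

Thus $z$ is sorted and linear in $Y$. With $v=B/\alpha_{p_K}$, the profiles $(v-z_k)_k$ form a rank-convex polytope of non-negative bids. Since $y_{p_g}=Y_g$, we have $P\ge1$.

Draw $Y$ from Lemma 4 and condition on $E=\{\max_gY_g\le B\}$. This event has probability at least $1-K/B$, so it remains to bound $\mathbb E[\psi\mathbb 1_E]$.

Fix $t$, and let $g$ be the first index with $t\le B/\alpha_{p_g}$. If there is none, the payoff is zero. By (6), the bidder wins a rung of block $g$, rung $0$ of block $g+1$, or nothing. Put $u=\alpha_{p_g}t\le B$.

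In GSP, she wins rung $i\ge1$ of block $g$ only if $u>0$ and $u/w_i\le Y_g<u/w_{i-1}$. She then earns $\gamma_iw_iY_g$. Integrating against the density of $Y_g$ gives a contribution of at most $r\gamma_iw_i\ln(w_i/w_{i-1})$. Rung $0$ of block $g$ yields $\gamma_0w_0Y_g$ and contributes at most $r\gamma_0w_0\ln(B/r)$. The same bound holds for rung $0$ of block $g+1$. This proves (4).

In GFP with $N=0$, we may assume $t>0$. Block $g$ contributes at most $u\Pr(Y_g\ge u)\le r$, and block $g+1$ contributes at most $\sigma u\le\sigma B$. This proves (5). $\square$

### A.5. Proposition 3

*Upper bound.* Take $\lambda$ from Lemma 2, and take $\delta$ and $T_k$ as in (2). Let $\mu$ be the sum, over $k$ with $\lambda_k>0$, of the measures $\lambda_k\,dt/t$ on $[\delta/\alpha_k,T_k/\alpha_k]$. By (3) and Lemma 2(b),

$$\int\psi\,d\mu\ge\sum_k\lambda_k\big(\min\{y_k,T_k\}-\delta\big)^+\ge1-\delta=\frac s{m+s}.$$

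By Jensen's inequality,

$$\|\mu\|=\sum_k\lambda_k\ln\Big(1+\frac{s}{m\lambda_k}\Big)\le\ln(1+s).$$

Taking the infimum over $s$ shows that the gap is at most $a_m$.

*Lower bound.* Apply (5) with $K=m$, $p_g=g$, $\sigma=r/B^2$, and $\alpha_k=\sigma^{k-1}$. The uncertainty set is a box cut with one inequality. As $B\to\infty$, the bound on $R$ tends to $r=1/a_m$.

*Asymptotics.* The choice $s=m\ell$ gives $a_m\le\ell+\ln\ell+1+o(1)$. For $s=mu$ with $u\ge1$,

$$(1+m/s)\ln(1+s)\ge\ell+\ln u+\ell/u\ge\ell+\ln\ell+1 .$$

For $s<m$, the left side is at least $2\ln(1+m/2)$. This is immediate for $s\ge m/2$, and for smaller $s$ it follows because $\ln(1+s)/s$ is decreasing. For large $m$, this bound exceeds $\ell+\ln\ell+1$. $\square$

### A.6. Proposition 4

**Lower bound.** Put

$$N=\lceil2\ell\rceil,\qquad K=\lfloor m/(N+1)\rfloor,\qquad p_g=g(N+1),\qquad B=K^2 .$$

Let $w_0=N^{-3}$, and let $w_i=(i/N)^2$ for $i\ge1$. Click-through rates are constant within each block and fall by the factor $\sigma=w_0r/B$ between blocks. Leftover slots have the rate of the last block. Thus $\gamma_i=1$.

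For $i\ge2$, the trapezoid bound $\ln\frac i{i-1}\le\frac12\big(\frac1i+\frac1{i-1}\big)$ gives

$$i^2\ln\frac i{i-1}\le i+\frac12+\frac1{2(i-1)}.$$

Since $\ln(B/r)=O(\ell)$, the bracket in (4) is at most

$$\frac{\ln N}{N^2}+\frac2{N^2}\sum_{i=2}^N\Big(i+\frac12+\frac1{2(i-1)}\Big)+O\Big(\frac{\ell}{N^3}\Big)=1+\frac1\ell+o\Big(\frac1\ell\Big).$$

Also $K/B=o(1/\ell)$, and Proposition 3 gives $a_K=\ell-\ln2+1+o(1)$. The gap is therefore at least

$$\frac{\ell-\ln2+1+o(1)}{1+1/\ell+o(1/\ell)}=\ell-\ln2+o(1).$$

**Upper bound.** Let $m$ be large. All error terms below are uniform in $\alpha$ and $U$. Set $\omega=\ell^{-2/3}$ and $F=1+\omega\le2$. Define

$$f_1=F,\qquad f_j=\min\big\{F,\ 1+\ln(f_{j-1}\alpha_{j-1}/\alpha_j)\big\},\qquad h_j=\frac2{f_j-1}.$$

Then $1<f_j\le F$, and Lemma 3 applies. A large $h_j$ means that second pricing helps little at slot $j$. We first show that this requires a long run of slots of similar quality.

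*Step 1: bounding $h_k$.* We claim that

$$h_k\le k+\frac2\omega,\qquad\text{and}\qquad h_k\le k-j+\frac2\omega\ \text{ if }\ \ln\frac{\alpha_j}{\alpha_k}\ge\omega.\tag{7}$$

Let $\chi(u)=2u/(2+u)$. On $[0,\infty)$, this function is increasing and $1$-Lipschitz, and $\chi(u)\le\ln(1+u)\le u$. Its $n$-fold iterate satisfies $2/\chi^n(u)=2/u+n$ for $u>0$.

Write $\xi_k=f_k-1$ and $d_k=\ln(\alpha_{k-1}/\alpha_k)\ge0$. Then $\xi_k\ge\min\{\omega,\,d_k+\chi(\xi_{k-1})\}$. Since $\xi_1=\omega$, we get $\xi_k\ge\chi^{k-1}(\omega)$, which gives the first bound.

For the second, fix $j$ and put $A_k=\min\{\omega,\ln(\alpha_j/\alpha_k)\}$ for $k\ge j$. We show by induction that $\xi_k\ge\chi^{k-j}(A_k)$. This is clear for $k=j$. For $k>j$, we have $A_k\le A_{k-1}+d_k$, so

$$\chi^{k-j}(A_k)\le\min\{\omega,\ d_k+\chi^{k-j}(A_{k-1})\}\le\min\{\omega,\ d_k+\chi(\xi_{k-1})\}\le\xi_k .$$

When $A_k=\omega$, this is the second bound in (7).

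*Step 2: grouping the slots.* Repeatedly choose an unassigned slot $c$ with the smallest $f_c$, and call it a *center*. Assign to its group $G_c$ all unassigned slots $k$ with $|\ln(\alpha_k/\alpha_c)|\le\omega$. Then $f_k\ge f_c$ for $k\in G_c$, and the values $\ln\alpha_c$ of distinct centers differ by more than $\omega$.

Let $n_c$ be the difference between $c$ and the preceding center in slot order, with $n_c=c$ for the first center. By (7),

$$h_c\le n_c+2/\omega,\qquad\sum_cn_c\le m.\tag{8}$$

*Step 3: the policy and its payoff.* Take $\lambda$ from Lemma 2 and put $\Lambda_c=\sum_{k\in G_c}\lambda_k$. Discard groups with $\Lambda_c=0$. Let $\delta=1/\ell$, and let $\mu=\sum_c\mu_c$, where

$$\mu_c(dt)=\frac{\Lambda_c}{f_c}\,\frac{dt}t\quad\text{on}\quad\Big[\frac{\delta e^{-\omega}}{\alpha_c},\ \frac{e^{\omega}}{\Lambda_c\alpha_c}\Big].$$

This interval contains $[\delta/\alpha_k,\,1/(\Lambda_c\alpha_k)]$ for every $k\in G_c$.

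Fix a profile in $U$. Put $\bar y_c=\max_{k\in G_c}y_k$ and $\hat y_c=\min\{\bar y_c,1/\Lambda_c\}$. If $\hat y_c\ge\delta$, apply Lemma 3 at the maximizing $k$, with $L=\delta/\alpha_k$ and $H=\hat y_c/\alpha_k$. As $f_k\ge f_c$,

$$\int\psi\,d\mu_c\ge\Lambda_c\big(\hat y_c-\hat y_c(\delta/\hat y_c)^{1/F}\big).$$

The subtracted term is at most $\delta\ell^{4\omega}$ if $\hat y_c\le\ell^4\delta$, and at most $\hat y_c\ell^{-2}$ otherwise. Hence, for every value of $\hat y_c$,

$$\int\psi\,d\mu_c\ge(1-\ell^{-2})\,\Lambda_c\,(\hat y_c-\theta)^+,\qquad\theta=\frac{\delta\ell^{4\omega}}{1-\ell^{-2}}.$$

Here we used that the right side is zero when $\hat y_c<\delta$. We have $\sum_c\Lambda_c\bar y_c\ge1$ and $\ell^{4\omega}\to1$. Lemma 2(b) therefore gives

$$\int\psi\,d\mu\ge(1-\ell^{-2})(1-\theta)=1-\frac1\ell+o\Big(\frac1\ell\Big).\tag{9}$$

*Step 4: the mass of the policy.* Since $f_c\ge1$,

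$$\|\mu\|\le\ln\ell+2\omega+\sum_c\frac{\Lambda_c}{f_c}\ln\frac1{\Lambda_c}.$$

Put $X=\ln\frac m{2e\ell}$ and $q_c=\exp(-f_cX)$. The inequality $\Lambda_c\ln(q_c/\Lambda_c)\le q_c-\Lambda_c$ and the bounds $1\le f_c\le F$ yield

$$\sum_c\frac{\Lambda_c}{f_c}\ln\frac1{\Lambda_c}\le X+\sum_cq_c-\frac1F,\qquad q_c=\frac{2e\ell}m\exp\Big(-\frac{2X}{h_c}\Big).$$

Note that $X/\ell\to1$. Centers with $h_c\le\ell^{5/6}$ contribute at most $2e\ell\exp(-2X\ell^{-5/6})=o(1)$ to $\sum_cq_c$.

For the other centers, (8) gives $h_c\le n_c/(1-2\ell^{-1/6})$. Using $e^{-u}\le1/(eu)$ for $u>0$,

$$q_c\le\frac\ell X\cdot\frac{h_c}m\le(1+o(1))\frac{n_c}m .$$

Thus $\sum_cq_c\le1+o(1)$, and

$$\|\mu\|\le\ln\ell+X+o(1)=\ell-\ln2-1+o(1).$$

Dividing by (9) bounds the gap by $\ell-\ln2+o(1)$. $\square$

### A.7. Proposition 5

Write $F=F(\rho)$.

*Upper bounds.* The GFP bound follows from Proposition 3. In GSP, Lemma 3 applies with $f_j=F$ for all $j$. Let $\mu$ be the sum, over $k$ with $\lambda_k>0$, of the measures $\lambda_k\,dt/t$ on $[\ell^{-2}/\alpha_k,\,1/(\lambda_k\alpha_k)]$. Its mass is at most $\ell+2\ln\ell$.

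Put $\hat y_k=\min\{y_k,1/\lambda_k\}$. By Lemma 3, the $k$-th measure contributes at least

$$\lambda_kF\big(1-\ell^{-1/F}\big)\big(\hat y_k-1/\ell\big)^+ .$$

Lemma 2(b) gives a total of at least $(1-o(1))F$. So the gap is at most $(1+o(1))\ell/F$.

*Lower bounds.* In GSP, take $N=\lceil\ell\rceil$ and $w_i=(\rho F)^{i-N}$. In GFP, take $N=0$. In each case, let $d$ be the smallest integer with $\rho^{-d}\le w_0m^{-5}$. Then $d>N$ and $d=\Theta(\ell)$. Put

$$K=\lfloor m/d\rfloor,\qquad p_g=N+1+(g-1)d,\qquad B=m^2,\qquad\sigma=\rho^{-d}.$$

Since $r\ge1/m$, Lemma 5 applies with $\gamma_i=\rho^{N-i}$. Also $1/r=a_K=(1+o(1))\ell$ and $K/B\le1/m$.

In GFP, $\sigma B\le m^{-3}$, so (5) gives $R\le(1+o(1))/\ell$. In GSP, $\gamma_iw_i=F^{i-N}$ and $\ln(w_i/w_{i-1})=F-1$. The bracket in (4) is then at most

$$(F-1)\sum_{j\ge0}F^{-j}+6\ell F^{-N}=F+o(1).$$

Hence $R\le(1+o(1))F/\ell$. $\square$

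### A.8. Proposition 6

Suppose the bidder receives $S$. The core constraint for the seller and all rivals forces her to pay at least $W_b(M)-W_b(M\setminus S)$. Hence $\pi^{MINMAX}\le V$. If $V=0$, bidding zero attains this bound.

Otherwise, consider the stated bid and any $b\in U$. Some bundle $S^*$ satisfies

$$v(S^*)-V+\epsilon+W_b(M\setminus S^*)\ge W_b(M)+\epsilon .$$

So the optimal reported value exceeds $W_b(M)$. Every optimal allocation therefore gives the bidder a bundle $S$ on which her bid is positive. She pays at most that bid, $v(S)-V+\epsilon$, and earns at least $V-\epsilon$. Letting $\epsilon\to0$ gives $\pi^{MAXMIN}\ge V$. $\square$
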